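# The Complexity of Label Propagation for Subpopulation Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

When subpopulations expand under data augmentation, a classifier that fits the source and is consistent on augmentations is accurate on the target. We ask whether such a classifier can be found, and show that in general it cannot, even for linear classifiers with a margin. Assuming learning with errors (LWE) is hard, no polynomial-time algorithm noticeably beats random guessing on the target. This holds although the source labels are exact, no augmentation changes a label, and expansion is as strong as its definition allows. With $K$ classes in dimension $d$, accuracy stays at $(1+o(1))/K$ even after $(dK)^{1-\epsilon}$ target labels, nearly enough to learn the target from scratch. In contrast, a learner with unlimited time needs polynomially many samples and no target labels. Under an exponential form of the assumption, the exponent of the running time must be nearly linear in $K$, and we give a semidefinite algorithm whose exponent matches up to logarithmic factors.

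## 1 Introduction

Consistency regularization trains a classifier to fit the available labels and to keep its prediction fixed when an unlabeled input is augmented. It underlies methods such as FixMatch (Sohn et al., 2020), and it can adapt a classifier to a target domain whose support is disjoint from that of the source.

Cai, Gao, Lee and Lei (2021) explain this through a model of *subpopulation shift*. The data split into subpopulations, each with a source part and a target part. Within each one, sets grow when they are enlarged by augmentation, which is the *expansion* property of Wei et al. (2021). A consistent classifier is then nearly constant on most subpopulations, so source labels determine target labels. The resulting guarantees avoid the curse of dimensionality.

These guarantees concern the global optimum of a non-convex program, and Cai et al. explicitly set optimization aside. For deep networks this seems unavoidable, since supervised learning is already hard in the worst case. One might still hope that adaptation adds no difficulty of its own. The natural test is a linear classifier on a fixed representation, where supervised learning is a linear program:

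<p align="center"><i>When supervised learning is easy, does expansion make<br>transfer from source to target easy as well?</i></p>

We show that it does not (Theorem 2.1). In our instances an input is a list of patches, its representation is the average of the patch features, and an augmentation crops out one patch. The teacher makes no mistakes on the source. A linear classifier with inverse-polynomial margin is perfectly consistent. Any two inputs in the same subpopulation share a crop. Yet beating chance on the target is as hard as LWE.

The difficulty comes from the number of classes. Each target input has $K$ crops, and the $k$-th looks like a crop of a source input of class $k$. Only one of them is the link to its subpopulation. In Section 2.3 we give an algorithm that resolves such ambiguities, for any number of subpopulations, in time exponential in $K$ and quasi-polynomial in the dimension and inverse margin. In Section 3 we transfer the lower bound to consistency minimization and to pseudolabel correction.

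To summarize: 1) we separate label propagation from supervised learning computationally, in a noise-free form of the subpopulation shift model; 2) we show that source data and augmentations may save an efficient learner almost no target labels; 3) we determine the exponent of the running time for linear classifiers up to logarithmic factors.

### 1.1 Related work

Expansion was introduced for co-training by Balcan et al. (2004), whose algorithm needs a base learner that works from positive examples only. Blum and Mansour (2017) co-train halfspaces efficiently under weak dependence, a margin and a centering condition. Finding a consistent co-training halfspace on an arbitrary sample is NP-hard, a result that Balcan and Blum (2010) attribute to Flaxman. That result restricts the output to a halfspace and has no expansion promise. Spectral analyses (HaoChen et al., 2021, 2022) assume that a contrastive loss has been minimized, and transductive ones (Oberman, 2026) work with a graph on the sample.

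Linear classifiers are known to be hard to learn from *noisy* labels under LWE (Diakonikolas et al., 2022; Tiegel, 2023). For multiclass linear classifiers there are statistical query lower bounds with noisy or partial labels (Diakonikolas et al., 2025a,b). There are also barriers to learning with abstention under *arbitrary* covariate shift (Kalai and Kanade, 2021; Klivans et al., 2026). Our source labels are exact, and our shift satisfies the hypotheses of a theorem that guarantees zero target error.

We borrow several tools. Encoding the slabs of a lattice problem by quadratic threshold functions is due to Klivans and Sherstov (2009), and trading their number against their degree is due to Tiegel (2024). Slabs with varying spacings appear in Diakonikolas et al. (2022). We also use modulus switching (see Brakerski et al., 2013) and the search-to-decision argument of Regev (2009). Our algorithm combines moment relaxations (Lasserre, 2001) with the rational approximation of Newman (1964), as used by Beigel et al. (1995) and Klivans and Servedio (2008).

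The closest works are Cai et al. (2021), Wei et al. (2021) and Lang et al. (2024). Each bounds the error of a classifier that is assumed to fit the teacher and to be consistent. To our knowledge, no computational lower bound was known under their assumptions. The obstacle is that a reduction must produce a correctly labeled source that overlaps every part of the target, without knowing the target's labels. Our main new idea is to generate the source and the target from one secret, using two slightly different moduli.

## 2 Hardness of Label Propagation in Domain Adaptation

Section 2.1 gives the model and the hardness assumption, and Section 2.2 the lower bound. Section 2.3 gives the upper bounds. Section 2.4 describes the hard instances.

### 2.1 Setting

Let $S$ and $T$ be source and target distributions on a countable set $\mathcal X$. Labels lie in $\mathbb Z_K$, the ground truth is $g^*$, and the teacher is $g_{tc}$. The target error is $\epsilon_T(g)=\mathbb P_T[g\ne g^*]$. Each $x$ has a finite augmentation set $\mathcal B(x)\ni x$ of size at most $|\mathcal B|$. The next two notions are those of Cai et al. (2021).

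**Assumption 1 (Subpopulation Shift).** We have $\mathrm{supp}(S)=\bigcup_{i\le m}S_i$ and $\mathrm{supp}(T)=\bigcup_{i\le m}T_i$. The sets $C_i=S_i\cup T_i$ are disjoint, $g^*$ is constant on each, and $T(T_i)\le r\,S(S_i)$.

We also write $S_i,T_i$ for the conditional distributions, and put $U_i=\frac12(S_i+T_i)$. For $A\subseteq C_i$, let
$$\mathcal N(A)=\{x'\in C_i:\ \mathcal B(x)\cap\mathcal B(x')\neq\emptyset\text{ for some }x\in A\}.$$

**Definition 2.1 (Expansion).** $(\theta,c)$-expansion holds if $U_i(\mathcal N(A))\ge\min(c\,U_i(A),1)$ for all $i$ and all $A\subseteq C_i$ with $U_i(A)\le\theta$.

Let $L^S_{01}(g)=\mathbb P_S[g\ne g_{tc}]$. Let $R_{\mathcal B}(g)$ be the probability under $\frac12(S+T)$ that $g$ is not constant on $\mathcal B(x)$. Cai et al. study the program
$$\min_g\ L^S_{01}(g)\quad\text{subject to}\quad R_{\mathcal B}(g)\le\mu, \tag{1}$$
where $\mu>R_{\mathcal B}(g^*)$. Under $(\frac12,c)$-expansion its solution has target error at most $\max(\frac{c+1}{c-1},3)\frac{8r\mu}{\gamma}$. Here $\gamma$ is the teacher's plurality margin on each $S_i$.

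We consider linear classifiers $g_W(x)=\arg\max_k\langle w_k,h(x)\rangle$, where $h$ is a known map into the unit ball of $\mathbb Q^d$.

**Definition 2.2 (Clean Instance).** An instance is *clean with margin $\rho$* if:

1. $g_{tc}=g^*$ on $\mathrm{supp}(S)$.
2. $g^*=g_{W^*}$ with all $\|w_k^*\|\le\frac12$.
3. $\langle w^*_{g^*(x)}-w^*_k,h(x')\rangle\ge\rho$ for all $x\in\mathrm{supp}(S)\cup\mathrm{supp}(T)$, all $x'\in\mathcal B(x)$ and all $k\ne g^*(x)$.

A clean instance has $\gamma=1$ and $R_{\mathcal B}(g^*)=0$, so the bound above tends to zero with $\mu$.

A *learner* knows $h$, $\mathcal B$ and $g_{tc}$, and draws samples from $S$ and $T$. It may adaptively request the true labels of $N_T$ of its target samples, with $N_T=0$ unless stated otherwise. It then predicts the label of a fresh target input by any means. Its running time includes this prediction. We suppress polynomial factors in the cost of evaluating $h$, $\mathcal B$ and $g_{tc}$.

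Finally, put
$$q=32n^2+1,\qquad q'=q+12n,\qquad Q=qq'.$$
For $s\in\{0,1\}^n$, the oracle $\mathcal O_s$ returns $(\alpha,\langle\alpha,s\rangle+e\bmod Q)$. Here $\alpha$ is uniform in $\mathbb Z_Q^n$, and $e$ is a discrete Gaussian of parameter $n$ conditioned on $|e|\le n^2$. The problem $\mathrm{LWE}_n$ is to recover a uniformly random $s$ from $\mathcal O_s$.

**Assumption 2 (LWE).**

(a) Every polynomial-time algorithm solves $\mathrm{LWE}_n$ with negligible probability.

(b) (Stronger form.) For some $c_0>0$ and all large $n$, no algorithm running in time $2^{c_0n/\log n}$ solves $\mathrm{LWE}_n$ with probability $2^{-c_0n/\log n}$.

Binary-secret LWE with polynomial modulus is as hard as ordinary LWE in dimension $\Theta(n/\log n)$ (Brakerski et al., 2013; Micciancio, 2018), whose hardness is supported by worst-case lattice problems (Regev, 2009). The rate in (b) reflects this loss in dimension. The best attack we know takes time $2^{O(n/\log\log n)}$ (Kirchner and Fouque, 2015).

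### 2.2 Main Theorem

**Theorem 2.1 (Label Propagation Is as Hard as LWE).** Let $K\ge2$, $\ell\ge1$ and $M\ge1$ be integers with $n=K\ell-2\ge3$. There is a family of clean $K$-class instances, indexed by a random key and sharing the same $h$, $\mathcal B$ and $g_{tc}$, with
$$d=MK^2(n+2)^{2\ell},\qquad \rho=d^{-O(1)},\qquad|\mathcal B|=O(n^3),$$
such that the following hold.

(a) Every instance satisfies Assumption 1 with $r=2$, for a partition that has $(\theta,c)$-expansion for all $\theta$ and $c$.

(b) Every instance also satisfies Assumption 1 with $r=1$ and one subpopulation per class. This partition has $(\frac12,2-\frac1n)$-expansion.

(c) Suppose a learner runs in time $t\le2^n$, and its target accuracy, averaged over the key, is at least
$$\frac1K+\frac{N_T}M+\xi,\qquad\text{where }\xi\ge2^{-n}.$$
Then $\mathrm{LWE}_n$ can be solved with probability at least $\xi/(8(n+2))$ in time $t\cdot\mathrm{poly}(d,1/\xi)$.

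**Corollary 2.1 (No Efficient Transfer).** Under Assumption 2(a), for every $\epsilon>0$ there are such families with $d=\mathrm{poly}(K)$ on which every polynomial-time learner has accuracy at most $1/K$ plus a negligible term. With $(dK)^{1-\epsilon}$ target labels, its accuracy is still at most $(1+o(1))/K$.

**Corollary 2.2 (Dependence on the Number of Classes).** Under Assumption 2(b), reaching accuracy $1/K+1/d$ on the families with $M=1$ takes time
$$d^{\,\Omega\left(K/\log^2(K\log d)\right)-O(1)}.$$
This is superpolynomial as soon as $K/(\log\log d)^2\to\infty$.

**Remark 1.** Better parameters in the bound of Cai et al. cannot remove the hardness. In (a), the teacher margin, the consistency error and the expansion all take their ideal values. Part (b) shows that the hardness does not require many subpopulations or any change in their proportions. For comparison, the Gaussian mixture example of Wei et al. (2021) has $(\frac12,1.5)$-expansion.

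**Remark 2.** With $\widetilde O(dK)$ labeled target examples, linear programming reaches 99% accuracy without using the source. By Corollary 2.1, unlimited source labels, unlabeled data and augmentations do not reduce this number by even a factor $(dK)^\epsilon$.

**Remark 3.** The learner need not output a linear classifier. The theorem therefore covers FixMatch, distribution matching, contrastive pretraining on these data, and their combinations, with any architecture of polynomial size.

### 2.3 Finite Sample Guarantee and a Matching Algorithm

In this subsection the instance is clean with margin $\rho$, satisfies Assumption 1, and has $(\frac12,c)$-expansion. By decreasing $c$ we may assume $1<c\le2$. The first result confirms that the obstacle in Theorem 2.1 is purely computational.

**Proposition 2.1 (Polynomially Many Samples Suffice).** Draw
$$\widetilde O\left(\frac{r\,(dK\log(K|\mathcal B|)+\log(1/\delta))}{(c-1)\epsilon}\right)$$
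samples from each of $S$ and $T$. With probability $1-\delta$, every $g_W$ that agrees with $g_{tc}$ on the source sample and is constant on $\mathcal B(x)$ for each sampled $x$ has $\epsilon_T(g_W)\le\epsilon$.

**Theorem 2.2 (Label Propagation by Semidefinite Programming).** Let $H=1+\lceil\log_c(2/\epsilon)\rceil$. There is a learner that achieves target error at most $\epsilon$ with probability $1-\delta$, in time
$$(dK)^{O(HK\log(HK)\log(2/\rho))}\cdot\mathrm{poly}(r,|\mathcal B|,\log(1/\delta)).$$

The bound does not depend on the number or masses of the subpopulations. Fix $c$ and $\epsilon$, and let $K$, $r$, $|\mathcal B|$ and $1/\rho$ be at most polynomial in $d$. Under Assumption 2(b), the optimal running time then lies between
$$d^{\,\Omega(K/\log^2(K\log d))-O(1)}\qquad\text{and}\qquad d^{\,O(K\log K\log d)}$$
for the pairs $(K,d)$ of Corollary 2.2. For $d=K^4$ it lies between $2^{\Omega(K/\log K)}$ and $2^{O(K\log^3K)}$. The proofs are in Appendix B.

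### 2.4 Proof Sketch for Theorem 2.1

An LWE sample modulo $q$ places the integer $\langle a,s\rangle$ near one tooth of a comb with spacing $q$, without revealing which tooth. The label of a target input will encode that tooth. A sample modulo $q'$ gives a second comb. We align the two combs at one chosen tooth, as on a vernier scale, so that all their other teeth miss each other. Then $\langle a,s\rangle$ lies either on the chosen tooth or on no tooth of the first comb. We give both cases the same label, so we know the label without knowing which case occurred. Such samples will form the source.

**Keys and patches.** The key consists of independent uniform pairs $(s_i,\kappa_i)\in\{0,1\}^n\times\mathbb Z_K$ for $i\in[M]$. A *patch* is a tuple
$$z=(i,a,b,u,y)\in[M]\times\{0,\dots,q-1\}^n\times\{0,\dots,q-1\}\times\mathbb Z_K\times\mathbb Z_K.$$
We call $i$ its *index* and $y$ its *flag*. Let $\psi(z)=\langle a,s_i\rangle-b$, computed over the integers, so that $-q<\psi(z)<nq$. Let $J=\{-1,\dots,n\}$, which has $K\ell$ elements.

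- The patch is *locked at $j$* if $|\psi(z)-jq|\le4n$, which forces $j\in J$. Its label is then $j+u+\kappa_i\bmod K$.
- The patch is *free* if $\mathrm{dist}(\psi(z),q\mathbb Z)\ge8n$. Its label is then its flag.

Only locked and free patches will occur. An input $x$ is a list of patches, and $h(x)$ is the average of their features. The set $\mathcal B(x)$ consists of $x$ and its single patches. The teacher outputs the most frequent flag, with ties going to the smallest label.

**Lemma 2.1 (Linear Realizability).** There is a key-independent patch feature map of dimension $d$ such that, for every key, some $W^*$ with all $\|w_k^*\|\le\frac12$ gives every locked or free patch its label with margin $\rho=d^{-O(1)}$.

**Rounded samples.** For $p\in\{q,q'\}$, a *$p$-sample for index $i$* is
$$(a,b')=(\lfloor p\alpha/Q\rfloor,\lfloor p\beta/Q\rfloor),\qquad(\alpha,\beta)\sim\mathcal O_{s_i}.$$

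**The target.** Draw uniform $i\in[M]$ and $u\in\mathbb Z_K$, a uniform integer $e_2\in[-n,n]$, and a $q$-sample $(a,b')$ for index $i$. Put $b=(b'+e_2)\bmod q$, and output the list
$$x=\big((i,a,b,u,y)\big)_{y\in\mathbb Z_K}.$$

**Decoys.** The *anchor* of class $y$ is the free patch $(1,0,16n^2,0,y)$. The decoy distribution $D_y$ is sampled as follows. Draw uniform $i\in[M]$ and $j\in J$, a uniform integer $e_3\in[-3n,3n]$, and a $q'$-sample $(a,b')$ for index $i$. Put
$$b=(b'+e_3-jq)\bmod q',\qquad u=(y-j-\kappa_i)\bmod K.$$
Output $(i,a,b,u,y)$ if $b$ and all entries of $a$ are below $q$. Otherwise output the anchor of class $y$.

**Lemma 2.2 (Decoys Are Correct and Cover the Target).**

(a) The patches of a target input are locked and have a common label, which is uniform on $\mathbb Z_K$.

Let $T_y$ be $T$ conditioned on label $y$. For $x\in\mathrm{supp}(T_y)$, let $z(x)$ be its patch with flag $y$, and let $\Omega_y$ be the set of these patches.

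(b) $T_y(x)\le2/|\Omega_y|$ for all $x$.

(c) Every patch in $\mathrm{supp}(D_y)$ is locked or free and has label $y$.

(d) $D_y$ is constant on $\Omega_y$. Moreover $D_y(z(x))\ge\delta_0T_y(x)$, where $\delta_0=1/(6(n+2))$.

**The source.** Draw $y$ uniformly. Output the anchor of class $y$ followed by $L=n^2/\delta_0$ independent draws from $D_y$, conditioned on at least one draw lying in $\Omega_y$. The map $x\mapsto z(x)$ is injective, so $D_y(\Omega_y)\ge\delta_0$. Hence the conditioning changes the distribution by at most $e^{-n^2}$ in total variation.

Every source input thus shares a crop with a target input of its class, which gives expansion. The next lemma shows why an efficient learner cannot exploit this.

**Lemma 2.3 (The Offset Is Hidden).** Replace $\mathcal O_{s_i}$ by an oracle that returns uniform elements of $\mathbb Z_Q^n\times\mathbb Z_Q$. Then the output distributions of the target sampler and of all decoy samplers do not depend on $\kappa_i$.

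With a uniform oracle, the label $j+u+\kappa_i$ is therefore unpredictable. An accurate learner distinguishes the two oracles, and this reveals $s_i$ one bit at a time. Appendix A gives the full proof.

## 3 Hardness in Other Label Propagation Settings

The same instances give lower bounds for two related tasks. Take $\ell=M=1$ and let $K\to\infty$.

**Theorem 3.1.** Under Assumption 2(a), the following hold.

1. **Consistency minimization.** Some linear classifier has $L^S_{01}=R_{\mathcal B}=0$. However, every polynomial-time algorithm that outputs a polynomial-time computable classifier $g$ has
$$\mathbb E\big[L^S_{01}(g)+R_{\mathcal B}(g)\big]\ge\tfrac14-o(1).$$
2. **Pseudolabel correction.** Fix $\pi\in(0,\frac14)$ and let $P=(1-\pi)S+\pi T$. The teacher errs on at most a $\pi$ fraction of each class of $P$. For large $K$, each class-conditional distribution has $(\pi,\frac{1-\pi}\pi)$-expansion. However, no polynomial-time learner improves on the teacher's error on $P$ by a non-negligible amount.

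In the second setting, the bound of Wei et al. (2021) gives error $O(\pi^2)$ for the minimizer of their objective. Thus weak-to-strong generalization can be guaranteed statistically and still be computationally out of reach.

## 4 Conclusion

Expansion makes target labels identifiable from polynomially many samples, but under LWE it does not make them efficiently computable. For linear classifiers the cost is exponential in the number of classes, up to logarithmic factors in the exponent. A general polynomial-time guarantee for consistency training therefore needs assumptions beyond expansion, an inverse-polynomial margin and an accurate teacher.

Our instances are synthetic, and their useful crops are rare among all crops. The proof does not cover Euclidean-ball augmentations or a constant spectral gap for random augmentations. It also leaves open whether Theorem 2.2 can be made polynomial for constant $K$.

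## A Proof of Theorems 2.1 and 3.1

We prove the three lemmas first, then Theorem 2.1 and its consequences.

### A.1 Proof of Lemma 2.1

For $z=(i,a,b,u,y)$ define scores $f_y(z)=0$ and, for $k\ne y$,
$$f_k(z)=-\prod_{j\in J:\ j+u+\kappa_i\equiv k\ (\mathrm{mod}\ K)}\big((\psi(z)-jq)^2-32n^2\big).$$
Each product has $\ell$ factors. Let $z$ be locked or free. The factor for $j$ is at most $-16n^2$ if $z$ is locked at $j$. Otherwise $|\psi(z)-jq|\ge8n$, and the factor is at least $32n^2$.

So for $k\neq y$ we have $f_k(z)\ge1$ if $z$ is locked with label $k$, and $f_k(z)\le-1$ otherwise. In every case the label of $z$ has the largest score, by at least $1$.

Let $v(z)=(a/q,b/q,1)/(n+2)$ and
$$h(z)=\mathbf e_{(i,u,y)}\otimes v(z)^{\otimes2\ell},$$
where $\mathbf e_{(i,u,y)}$ is a standard basis vector of $\mathbb R^{MK^2}$. Then $h(z)\in\mathbb Q^d$ and $\|h(z)\|\le1$. We have
$$\psi(z)-jq=q(n+2)\langle(s_i,-1,-j),v(z)\rangle,\qquad 1=(n+2)^2v_{n+2}(z)^2.$$
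So for fixed $(i,u,y)$, each factor is a quadratic form in $v(z)$ with Frobenius norm $n^{O(1)}$. Hence $f_k=\langle w_k,h\rangle$ with $\|w_k\|\le\sqrt M\,K\,n^{O(\ell)}=d^{O(1)}$. Rescaling all $w_k$ by a common factor proves the lemma. ∎

### A.2 Proof of Lemma 2.2

We first check that in a $p$-sample, $a$ is uniform on $\{0,\dots,p-1\}^n$ and
$$b'\equiv\langle a,s_i\rangle+e_1\pmod p\quad\text{for an integer }e_1\text{ with }|e_1|\le n.\tag{2}$$
Uniformity holds because $p$ divides $Q$. Write $p\alpha/Q=a+\phi$ and $p\beta/Q=b'+\phi_0$, with fractional parts $\phi$ and $\phi_0$. The congruence holds with
$$e_1=\langle\phi,s_i\rangle+pe/Q-\phi_0,$$
which is therefore an integer. Since $|pe/Q|\le n^2/q<1$, we have $-2<e_1<n+1$. This proves (2).

**(a)** By (2), $b\equiv\langle a,s_i\rangle+e_1+e_2\pmod q$. So all patches of a target input satisfy
$$|\psi-jq|\le2n\tag{3}$$
for the same $j$, which is determined by $(i,a,b)$. Since $u$ is uniform, the label $j+u+\kappa_i$ is uniform and independent of $(i,a,b)$.

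**(b)** Given its label, a target input is determined by $(i,a,b)$. Given $(i,a)$, each value of $b$ has probability at most $1/(2n+1)$ because of $e_2$. By (3), at most $4n+1$ values are possible. Thus
$$T_y(x)\le\frac1{Mq^n(2n+1)},\qquad|\Omega_y|\le Mq^n(4n+1),\tag{4}$$
and (b) follows.

**(c)** The anchor is free and has flag $y$. Otherwise, let $j$ be the value drawn by the sampler. By (2),
$$\psi(z)-jq=\lambda q'-(e_1+e_3)$$
for an integer $\lambda$, and $|e_1+e_3|\le4n$. Since $|\psi(z)-jq|<(n+1)q$, we get $|\lambda|q'<(n+1)q+4n<(n+1)q'$. So $|\lambda|\le n$.

If $\lambda=0$, then $z$ is locked at $j$ and has label $j+u+\kappa_i=y$. If $\lambda\ne0$, then $\psi(z)\equiv12n\lambda-(e_1+e_3)\pmod q$, and
$$8n\le|12n\lambda-(e_1+e_3)|\le12n^2+4n<q/2.$$
So $z$ is free, and its label is its flag $y$.

**(d)** Let $z=(i,a,b,u,y)\in\Omega_y$ be locked at $j$. By the proof of (c), the sampler can output $z$ only if it draws these values of $i$, $j$ and $a$. It then produces the right $u$, since $z$ has label $y$. It produces the right $b$ exactly when
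$$e_3\equiv-(\psi(z)-jq)-e_1\pmod{q'}.$$
By (2) and (3), the right side lies in $[-3n,3n]$. So whatever $e_1$ is, exactly one value of $e_3$ works. Therefore
$$D_y(z)=\frac1{M(n+2)(q')^n(6n+1)}.$$
Now use (4), together with $(q/q')^n\ge1-12n^2/q'\ge\frac12$ and $\frac{2n+1}{6n+1}\ge\frac13$. ∎

### A.3 Proof of Lemma 2.3

The target sampler never uses $\kappa_i$. A decoy sampler uses it only after drawing index $i$. In that case $b'$ is uniform on $\mathbb Z_{q'}$ and independent of $(a,j,e_3)$, so $(a,b)$ is uniform and independent of $j$. Since $|J|=K\ell$, the residue $j\bmod K$ is uniform. Hence $(a,b,u)$ is uniform for every value of $\kappa_i$. The output is a fixed function of $(i,a,b,u,y)$. ∎

### A.4 Proof of Theorem 2.1

By Lemma 2.2, all patches in a source or target input have the same label. Margin inequalities are preserved by averaging, so Lemma 2.1 gives conditions 2 and 3 of Definition 2.2. Every flag in a source input equals its label, which gives condition 1. Also $|\mathcal B|\le L+2=O(n^3)$. Source and target inputs have different lengths, so their supports are disjoint.

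**Part (a).** For each $x\in\mathrm{supp}(T_y)$, form one subpopulation. It consists of $x$ and all source inputs of label $y$ whose first patch in $\Omega_y$ is $z(x)$. These sets partition the two supports.

Every member contains the patch $z(x)$. So the neighborhood of any nonempty subset is the whole subpopulation, and $(\theta,c)$-expansion holds for all $\theta$ and $c$. Since $D_y$ is constant on $\Omega_y$, the source mass of the subpopulation is $1/(K|\Omega_y|)$. Its target mass is at most $2/(K|\Omega_y|)$ by Lemma 2.2(b).

**Part (b).** Take the classes as subpopulations. Each has mass $1/K$ in both domains. Let $A'\subseteq\mathrm{supp}(T_y)$ and $\tau'=T_y(A')$. By Lemma 2.2(d), the set $z(A')$ has $D_y$-mass at least $\delta_0\tau'$. Hitting this set implies the event on which the source is conditioned, so conditioning only makes a hit more likely. Hence
$$S_y(\mathcal N(A'))\ge1-(1-\delta_0\tau')^L\ge\max\big\{1-e^{-n^2\tau'},\ (1-e^{-n^2})\tau'\big\},\tag{5}$$
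where the second term uses concavity in $\tau'$.

Now let $A$ lie in class $y$, with $\sigma=S_y(A)$, $\tau=T_y(A)$ and $\sigma+\tau\le1$. We must show
$$S_y(\mathcal N(A))+T_y(\mathcal N(A))\ge(2-\tfrac1n)(\sigma+\tau).$$
If $\sigma>0$, then $S_y(\mathcal N(A))=1$, because all source inputs of class $y$ share the anchor. There are three cases.

- If $\sigma=0$, the left side is at least $(2-e^{-n^2})\tau$ by (5).
- If $0<\sigma\le\frac1n$, it is at least $1+\tau\ge(1-\frac1n)+(\sigma+\tau)\ge(2-\frac1n)(\sigma+\tau)$.
- If $\sigma>\frac1n$, let $A'=\mathrm{supp}(T_y)\setminus\mathcal N(A)$. Then $\mathcal N(A')$ misses $A$, so (5) gives $\frac1n<e^{-n^2\tau'}$. Thus $\tau'\le\frac1n$, and the left side is at least $2-\frac1n$.

**Part (c).** The index of the test input is uniform and independent of the key and of training. So it equals the index of some input whose label was requested with probability at most $N_T/M$. Therefore
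$$\mathbb P[\text{the prediction is correct and no requested label has the test index}]\ge\tfrac1K+\xi.\tag{6}$$

Given an oracle $\mathcal O$ and a tuple $\omega=(i,a,b,j)$, define the experiment $\mathrm{Exp}(\mathcal O,\omega)$.

1. Draw uniform $\kappa_i$ and $u$, and draw the key pairs of all other indices.
2. Run the learner. Generate its samples as in Section 2.4, using $\mathcal O$ in place of $\mathcal O_{s_i}$ and omitting the conditioning in the source.
3. Answer label requests for other indices using their keys. Reject if a label with index $i$ is requested.
4. Present the test input $((i,a,b,u,y))_{y\in\mathbb Z_K}$. Accept if the prediction is $j+u+\kappa_i\bmod K$.

The experiment does not need $s_i$, and it takes time $t\cdot\mathrm{poly}(d)$.

If $\mathcal O$ is uniform, the learner's view is independent of $\kappa_i$ by Lemma 2.3. So for every $\omega$, the acceptance probability is at most $1/K$.

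Now let $\mathcal O=\mathcal O_s$ with $s$ uniform. Draw $(i,a,b)$ as in the target sampler using $\mathcal O_s$, and let $j$ be as in (3). Apart from the omitted conditioning, acceptance is exactly the event in (6). The learner draws at most $t$ samples, and $te^{-n^2}\le\xi/4$ since $t,1/\xi\le2^n$ and $n\ge3$. So the average acceptance probability is at least $1/K+3\xi/4$.

Call $(s,\omega)$ *good* if $\mathrm{Exp}(\mathcal O_s,\omega)$ accepts with probability at least $1/K+\xi/2$. By averaging, the pair just described is good with probability at least $\xi/4$. Our LWE solver draws $(i,a,b)$ in the same way and guesses $j\in J$ uniformly. It obtains a good pair with probability at least $\xi/(4(n+2))$.

For $l\in[n]$, let $\mathcal O^{(l)}$ draw $(\alpha,\beta)$ from $\mathcal O_s$ and replace $\alpha_l$ by a fresh uniform value. If $s_l=0$, this oracle is $\mathcal O_s$. If $s_l=1$, the discarded coordinate makes $\beta$ uniform and independent of the new $\alpha$, so the oracle is uniform.

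The solver runs $\mathrm{Exp}(\mathcal O^{(l)},\omega)$ independently $O(\xi^{-2}\log n)$ times. It declares $s_l=0$ exactly when the acceptance frequency exceeds $1/K+\xi/4$. For a good pair, Hoeffding's inequality shows that all $n$ bits are correct with probability at least $\frac12$. ∎

### A.5 Proof of Corollaries 2.1 and 2.2

For Corollary 2.1, take $\ell=1$ and $M=K^C$, so that $dK=K^{C+5}$. The first claim is Theorem 2.1(c) with an arbitrary inverse-polynomial $\xi$. For the second, choose the integer $C$ with $(1-\epsilon)(C+5)\le C-2$. Then $N_T/M\le K^{-2}$, and we take $\xi=K^{-2}$.

For Corollary 2.2, take $\xi=1/d$. Theorem 2.1(c) and Assumption 2(b) give $t\,d^{O(1)}\ge2^{c_0n/\log n}$. This inequality also holds trivially if $t$ or $d$ exceeds $2^n$. Since $\ell\le\log_2d\le4\ell\log_2(n+2)$ and $n+2=K\ell$, we have
$$\frac n{\log n}=\Omega\left(\frac{K\log d}{\log^2(K\log d)}\right).\qquad∎$$

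### A.6 Proof of Theorem 3.1

**Part 1.** Let $R_S$ and $R_T$ be the probabilities under $S$ and $T$ that $g$ is not constant on $\mathcal B(x)$. Suppose $g$ is constant on $\mathcal B(x)$ and wrong at a target input $x$. Then it is wrong on the patch $z(x)$. So on each source input in the subpopulation of $x$ from Theorem 2.1(a), $g$ is wrong or inconsistent. Since $r=2$,
$$\epsilon_T(g)\le R_T+2\big(L^S_{01}(g)+R_S\big)\le4\big(L^S_{01}(g)+R_{\mathcal B}(g)\big).$$
Theorem 2.1(c) gives $\mathbb E\,\epsilon_T(g)\ge1-o(1)$.

**Part 2.** The teacher is exact on $S$ and constant on $T$. So its error is at most $\pi$ on each class, and $\pi(1-1/K)$ overall. By Theorem 2.1(c), every polynomial-time learner has expected error at least $\pi(1-1/K)$ on $P$, up to a negligible term.

For expansion, let $A$ lie in class $y$ with $P_y(A)\le\pi$. If $A$ contains a source input, then $P_y(\mathcal N(A))\ge1-\pi\ge\frac{1-\pi}\pi P_y(A)$. Otherwise $P_y(A)=\pi\tau$ with $\tau=T_y(A)$. Once $e^{-n^2}\le\pi$, (5) gives
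$$P_y(\mathcal N(A))\ge(1-\pi)(1-e^{-n^2})\tau+\pi\tau\ge(1-\pi)\tau=\tfrac{1-\pi}\pi P_y(A).\qquad∎$$

## B Proof of Results in Section 2.3

Put $\nu=\epsilon(c-1)/(12r)$. We use two standard facts.

**Generalization** (Goldberg and Jerrum, 1995; Blumer et al., 1989). Consider a family of sets with $p$ real parameters. Suppose the membership of each fixed point is determined by the signs of at most $N$ polynomials of degree at most $N$ in the parameters, where $N\ge2$. Then the VC dimension is $V=O(p\log N)$. With probability $1-\delta$, a sample of size $O((V\log(1/\nu)+\log(1/\delta))/\nu)$ meets every set in the family that has mass above $\nu$.

**Optimization** (Grötschel et al., 1988). The least eigenvalue of a symmetric matrix depending affinely on the variables, with rational coefficients, can be maximized over a box or over $\{Y\succeq0:\mathrm{tr}\,Y\le R\}$ to additive accuracy $\lambda$. The time is polynomial in the input length and $\log(1/\lambda)$.

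### B.1 Short Paths and the Proof of Proposition 2.1

Given sets $F,F_0\subseteq\mathcal X$, call $x$ *reachable* if there are $x_0,\dots,x_H=x$ in one set $C_i\setminus F$ such that $x_0\in S_i\setminus F_0$ and $\mathcal B(x_{l-1})\cap\mathcal B(x_l)\ne\emptyset$ for all $l$. Repetitions are allowed.

**Lemma B.1 (Short Paths).** If $S(F)$, $T(F)$ and $S(F_0)$ are at most $\nu$, then the unreachable points have $T$-mass at most $\epsilon$.

*Proof.* Fix $i$ and let $\beta_i=S_i(F)+T_i(F)+S_i(F_0)$. We claim that
$$T_i(\text{unreachable})\le c^{1-H}+\frac{2\beta_i}{c-1}.\tag{7}$$
We may assume $\beta_i\le(c-1)/2$. Define
$$V_0=S_i\setminus(F\cup F_0),\qquad V_{l+1}=\mathcal N(V_l)\setminus F,\qquad X_l=C_i\setminus(V_l\cup F).$$
Points of $V_H$ are reachable, and the sets $X_l$ decrease.

We have $U_i(V_0)\ge(1-\beta_i)/2$ and $c(1-\beta_i)\ge c(3-c)/2\ge1$. So $U_i(\mathcal N(V_0))\ge\frac12$, either by expansion or because $U_i(V_0)>\frac12$ already. Hence $U_i(X_1)\le\frac12$.

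No point of $X_{l+1}$ has a neighbor in $V_l$, so $\mathcal N(X_{l+1})\subseteq X_l\cup F$. For $l\ge1$, expansion gives $c\,U_i(X_{l+1})\le U_i(X_l)+\beta_i/2$. Therefore
$$T_i(X_H)\le2U_i(X_H)\le c^{1-H}+\frac{\beta_i}{c-1}.$$
Adding $T_i(F)\le\beta_i\le\beta_i/(c-1)$ proves (7).

Finally, Assumption 1 gives $\sum_iT(T_i)\beta_i\le(2r+1)\nu\le3r\nu$. Averaging (7) gives $c^{1-H}+6r\nu/(c-1)\le\epsilon$. ∎

*Proof of Proposition 2.1.* Let $F$ be the set of $x$ for which $g_W$ is not constant on $\mathcal B(x)$, and let $F_0=\{g_W\ne g_{tc}\}$. Membership is determined by the signs of at most $K^2|\mathcal B|$ linear functions of $W$. By the generalization fact, the hypotheses of Lemma B.1 hold simultaneously for all $W$ consistent with the sample. At a reachable point, $g_W(x)=g_W(x_0)=g^*(x_0)=g^*(x)$. ∎

### B.2 Proof of Theorem 2.2

We approximate each class indicator by a rational function of $W$. After clearing denominators, consistency along a path has a sum-of-squares (SOS) certificate. At test time we search for that certificate, so the path itself need not be found.

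**Rational soft labels.** We may assume that $\rho$ is a power of two. Put $\eta=1/(4(2H+1))$, $\zeta=\lceil\log_9(2K/\eta)\rceil$, and
$$G(t)=\prod_{j=-1}^{\log_2(1/\rho)}(1+2^jt)^{2\zeta}.$$
This polynomial is a square, and $G(t)\ge1$ for $t\ge0$. For $t\in[\rho/2,2]$, some $j$ in the product has $2^jt\in[\frac12,1]$. Comparing factor by factor gives $G(-t)\le9^{-\zeta}G(t)$ on this interval.

For fixed $x$ write $t_{kj}=\langle w_k-w_j,h(x)\rangle$. Define the following polynomials in $W$:
$$\Phi_k(x)=\prod_{j\ne k}G(t_{kj}),\qquad Z_k(x)=\prod_{j\ne k}\big(G(t_{kj})+G(-t_{kj})\big).$$
Their degree is at most $D=2\zeta(K-1)(\log_2(1/\rho)+2)$. Let $p_k(x)=\Phi_k(x)/Z_k(x)$.

**Lemma B.2 (Soft Labels).**

(a) $Z_k(x)-1$ is SOS.

(b) For $k\ne y$, the polynomial $Z_yZ_k-\Phi_yZ_k-\Phi_kZ_y$, evaluated at a common $x$, is SOS.

(c) Suppose $\|w_k-w_k^*\|\le\rho/4$ for all $k$, and $W^*$ gives $x$ the label $y$ with margin $\rho$. Then $p_y(x)\in[1-\eta/2,1]$, and $p_k(x)\in[0,\eta/2]$ for $k\ne y$.

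*Proof.* (a) The univariate polynomial $G(t)+G(-t)-1$ is nonnegative, hence SOS. Polynomials of the form $1+\text{SOS}$ are closed under products.

(b) Let $G_+=G(t_{yk})$ and $G_-=G(-t_{yk})$. Let primes denote the products with the factor for the pair $\{y,k\}$ removed. The polynomial equals
$$(G_++G_-)\big[G_+(Z_y'-\Phi_y')Z_k'+G_-(Z_k'-\Phi_k')Z_y'\big].$$
Expanding each $Z'$ shows that $Z'-\Phi'$ is SOS.

(c) Every $t_{yj}$ lies in $[\rho/2,2]$. So $p_y\ge1-K9^{-\zeta}$ and $p_k\le9^{-\zeta}$. ∎

**Training.** With $y=g_{tc}(x)$ in the first line, define the polynomials
$$A(x)=Z_y(x)\big(p_y(x)-1+\eta\big),$$
$$E_k(x',x'')=Z_k(x')Z_k(x'')\big(p_k(x'')-p_k(x')+\eta\big).$$
Let $\Delta=2HD$ and $\Lambda=(dK+1)^{5\Delta}$. Our variable is a linear functional $\widetilde{\mathbb E}$ on polynomials in $W$ of degree at most $5\Delta$. It is given by its at most $\Lambda$ values on monomials, which we restrict to $[-1,1]$. Let $\mathsf M_j(f)$ be the matrix, in the monomial basis, of the form $\varphi\mapsto\widetilde{\mathbb E}[f\varphi^2]$ on polynomials of degree at most $j$.

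Draw $\mathrm{poly}(\Lambda,\log|\mathcal B|,1/\nu,\log(1/\delta))$ samples from each domain. Maximize the least eigenvalue among the matrices $\mathsf M_{2\Delta}(f)$, where $f$ ranges over:

- the constant $1$;
- $A(x)$, for each source sample $x$;
- $E_k(x',x'')$, for each sample $x$, all $x',x''\in\mathcal B(x)$ and all $k$.

To bound the optimum, take a cube of the grid $\frac\rho{4d}\mathbb Z^{dK}$ that contains $W^*$. Let $\widetilde{\mathbb E}$ be the uniform expectation over this cube. Its monomial values lie in $[-1,1]$. By Lemma B.2(a) and (c), every listed $f$ is at least $\eta/2$ on the cube, so $\mathsf M_{2\Delta}(f)\succeq\frac\eta2\mathsf M_{2\Delta}(1)$.

The matrix $\mathsf M_{2\Delta}(1)$ is positive definite and rational, with bit length $\mathrm{poly}(\Lambda)$. Its least eigenvalue is therefore at least $2^{-\mathrm{poly}(\Lambda)}$. By the optimization fact, we can compute a rational $\widetilde{\mathbb E}$ for which all listed matrices are $\succeq\lambda I$, where $\lambda=2^{-\mathrm{poly}(\Lambda)}$. Fix this functional.

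**Prediction.** Given $x$, put $\Gamma_k=\Phi_k(x)-\frac12Z_k(x)$ and
$$\mathrm{val}_k=\max_\sigma\ \lambda_{\min}\big(\mathsf M_\Delta(\sigma\Gamma_k)\big).$$
Here $\sigma$ ranges over SOS polynomials of degree at most $\Delta$ that have a Gram matrix of trace at most $R=(2d/\rho)^{O(\Delta)}$. Compute each value to within $\lambda/10$, and output the class with the largest one.

This $R$ admits every product of $2H$ polynomials $Z_k(\cdot)$. Indeed, such a product is a sum of at most $2^{2HK}$ squares, each the square of a product of $\Delta/2$ affine functions with coefficient $\ell_1$-norm $O(d/\rho)$.

**Generalization.** Let $F_0$ be the set of $x$ with $\mathsf M_{2\Delta}(A(x))\not\succeq0$. Let $F$ be the set of $x$ with $\mathsf M_{2\Delta}(E_k(x',x''))\not\succeq0$ for some $k$ and some $x',x''\in\mathcal B(x)$. The source sample avoids $F_0$, and both samples avoid $F$.

Whether a symmetric matrix is positive semidefinite is determined by the signs of the coefficients of its characteristic polynomial. So membership in $F$ or $F_0$ depends on at most $K|\mathcal B|^2\Lambda$ polynomials of degree at most $\Lambda$ in $\widetilde{\mathbb E}$. By the generalization fact, the hypotheses of Lemma B.1 hold with probability $1-\delta$. It remains to show that every reachable $x$ is classified correctly.

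**The true class has a certificate.** Let $y=g^*(x)$. Insert a common augmentation between consecutive points of the path to $x$. This gives $v_0=x_0,v_1,\dots,v_{2H}=x$, in which each consecutive pair lies in $\mathcal B(x_l)$ for some $x_l\notin F$. Also $g_{tc}(v_0)=y$ and $v_0\notin F_0$.

Put $\sigma=\prod_{l<2H}Z_y(v_l)$ and $\Pi=\sigma Z_y(x)$. Since $(2H+1)\eta=\frac14$,
$$p_y(x)-\tfrac12=\tfrac14+\big(p_y(v_0)-1+\eta\big)+\sum_{l=1}^{2H}\big(p_y(v_l)-p_y(v_{l-1})+\eta\big).$$
Multiplying by $\Pi$ gives the polynomial identity
$$\sigma\Gamma_y=\frac14+\frac{\Pi-1}4+A(v_0)\frac\Pi{Z_y(v_0)}+\sum_{l=1}^{2H}E_y(v_{l-1},v_l)\frac\Pi{Z_y(v_{l-1})Z_y(v_l)}.$$
By Lemma B.2(a), $\Pi-1$ and all quotients of $\Pi$ above are SOS polynomials of degree at most $2\Delta$. Hence for every $\varphi$ of degree at most $\Delta$,
$$\widetilde{\mathbb E}[\sigma\Gamma_y\varphi^2]\ge\tfrac14\widetilde{\mathbb E}[\varphi^2]\ge\tfrac\lambda4\|\varphi\|^2.$$
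Thus $\mathrm{val}_y\ge\lambda/4$.

**No other class has one.** Suppose $\mathrm{val}_k>0$ for some $k\ne y$, with witness $\sigma'$. Both $\sigma'Z_k(x)$ and $\sigma Z_y(x)$ are nonzero SOS polynomials of degree at most $2\Delta$. The two positive definite matrices therefore give
$$\widetilde{\mathbb E}[\sigma\Gamma_y\cdot\sigma'Z_k]>0\qquad\text{and}\qquad\widetilde{\mathbb E}[\sigma'\Gamma_k\cdot\sigma Z_y]>0.$$
The sum of these two quantities is
$$-\widetilde{\mathbb E}\big[\sigma\sigma'(Z_yZ_k-\Phi_yZ_k-\Phi_kZ_y)\big].$$
By Lemma B.2(b), the bracketed polynomial is SOS of degree at most $4\Delta$. Since $\mathsf M_{2\Delta}(1)\succeq0$, the sum is at most zero, a contradiction. So $\mathrm{val}_k\le0$ for all $k\neq y$, and the learner outputs $y$.

Finally, $\Delta=O(HK\log(HK)\log(2/\rho))$, and both $1/\epsilon$ and $1/(c-1)$ are at most $\mathrm{poly}(\Lambda)$. This gives the stated running time. ∎
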